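# A characterization of the sets of solvable weights for set-valued vector equilibrium problems in separable Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of Preechasilp and Wangkeeree says that if a scalarly pseudomonotone weak vector equilibrium problem has a nonempty bounded solution set, then every weight gives a solvable scalar problem. It assumes a reflexive space and a constraint set whose barrier cone has interior points. We determine exactly what remains without these two assumptions, for every closed convex set $K$ in a separable Banach space and $m\ge2$ criteria ordered componentwise. For problems generated by strictly convex quadratic functions there are four cases, decided by the geometry of $K$. The solvable weights form the whole simplex, an arbitrary nonempty closed set, an arbitrary nonempty $G_\delta$ set, or an arbitrary nonempty Borel set. For set-valued problems satisfying convexity and scalarized semicontinuity assumptions, the last two cases merge and give the nonempty analytic sets. On a class of unbounded constraint sets, including the whole space when it is infinite-dimensional, we also determine how the converse implication fails and obtain instability results.

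**Keywords:** Vector equilibrium problem, Scalarization, Barrier cone, Quasi-reflexive space, Borel set

## Background

Let $K$ be a nonempty closed convex subset of a real separable Banach space $X$. Let $C=\mathbb R^m_+$ with $m\ge2$, and let $F:K\times K\to2^{\mathbb R^m}\setminus\{\varnothing\}$. We consider the problem

$$\text{find }x\in K\text{ with }F(x,y)\cap(-\operatorname{int}C)=\varnothing\quad\text{for all }y\in K.\tag{GWVEP}$$

Its solution set is denoted by $S_W$. For a weight $\xi$ in the simplex $\Delta=\{\xi\in C:\sum_i\xi_i=1\}$, write $\xi F(x,y)=\{\langle\xi,z\rangle:z\in F(x,y)\}$, and put

$$S_\xi=\{x\in K:\inf\xi F(x,y)\ge0\text{ for all }y\in K\},$$

$$A(F)=\{\xi\in\Delta:S_\xi\text{ is nonempty and bounded}\}.$$

Deng (1998) characterized the nonemptiness and compactness of the weakly efficient set of a finite-dimensional convex program through scalar problems. Huang et al. (2014) did so for pseudomonotone vector variational inequalities. Fan et al. (2015) introduced a connectedness argument and treated infinite-dimensional spaces; see also Hieu (2018, Theorem 4.2). For set-valued equilibrium problems, Preechasilp and Wangkeeree (2016, Theorem 3) obtained the equivalence

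$$S_W\text{ is nonempty and bounded}\iff A(F)=\Delta.\tag{1}$$

They assume that $X$ is reflexive and that the barrier cone $\operatorname{barr}K=\{\phi\in X^*:\sup_K\phi<\infty\}$ has nonempty interior. Their proof of the forward implication shows that $A(F)$ is both open and closed.

To see how far (1) can be extended, we ask which sets can equal $A(F)$ when these two assumptions are dropped and $S_W$ is still nonempty and bounded. Theorem 1 answers this for every $K$. Suppose, for instance, that $K=X$ is infinite-dimensional and that $F$ comes from strictly convex quadratic objectives. The possible sets are then the nonempty closed sets if $X$ is reflexive, the nonempty $G_\delta$ sets if $0<\dim X^{**}/X<\infty$, and the nonempty Borel sets otherwise. We know of no earlier description of these sets beyond the case $A(F)=\Delta$.

The closest results on descriptive complexity concern other objects. Kaufman (1991) and Kurka (2011) obtained complicated sets of norm-attaining functionals by renorming, and Niemiec (2012) studied Borel classes of parts of the spectrum. Operator ranges were classified in work of Saint-Raymond (1976), Banakh et al. (2000) and Lupini (2026). The dividing line $\dim X^{**}/X<\infty$, called quasi-reflexivity, is familiar from the theory of total subspaces surveyed by Ostrovskii (2002). From that theory we borrow the use of finite-dimensional kernels in the bidual and of well-founded trees. In our problem the constraint set is prescribed and the objective depends linearly on a finite-dimensional weight. The main tool is Lemma 4, which recovers arbitrary continuous functions of the weight exactly from the minimizers of a quadratic problem.

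"Preliminaries" fixes the classes of problems and constraint sets. The next section constructs problems with prescribed solutions. "Characterization of the sets of solvable weights" treats the two implications in (1), and "Stability analysis" gives an application to perturbed problems.

## Preliminaries

We write $B$ for the closed unit ball of $X$ and $e=(1,\dots,1)$. We regard $X$ as a subspace of $X^{**}$.

**Definition 1** The map $F$ is *admissible* if the following hold for all $x,y,y'\in K$, $\xi\in\Delta$ and $t\in[0,1]$.

- $(F_0)$ $F(x,x)=\{0\}$.
- $(F_1)$ If $\inf\xi F(x,y)\ge0$, then $\sup\xi F(y,x)\le0$.
- $(F_2)$ With $y_t=ty+(1-t)y'$ and $H=tF(x,y)+(1-t)F(x,y')$, one has $H\subseteq F(x,y_t)+C$ and $F(x,y_t)\subseteq H-C$.
- $(F_3)$ The set $\{x'\in[x,y]:\inf\xi F(x',y)\ge0\}$ is closed.
- $(F_4)$ If $y_n\rightharpoonup y$ in $K$ and $z\in F(x,y)$, there are $z_n\in F(x,y_n)-C$ with $z_n\to z$.

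**Remark 1** These are the assumptions on $F$ in Preechasilp and Wangkeeree (2016, Theorem 3), with two changes. Our $(F_4)$ is weaker than theirs. Our $(F_3)$ is the scalarized condition used in their Corollary 2, whereas they state only its analogue for the relation $F(x',y)\cap(-\operatorname{int}C)=\varnothing$. That analogue does not suffice for (1). Take $K=[-1,1]$ and $F(x,y)=\{(0,s(x)(y-x))\}$, where $s=-1$ on $[-1,0)$ and $s=1$ on $[0,1]$. Then $S_W=K$ but $S_{(0,1)}=\varnothing$.

If $f:X\to\mathbb R^m$ has continuous convex components, then $F_f(x,y)=\{f(y)-f(x)\}$ is admissible, and $S_\xi$ is the set of minimizers of $\xi f=\sum_i\xi_if_i$ on $K$.

**Definition 2** We call $F_f$ *quadratic* if every $f_i$ is a continuous strictly convex quadratic function. Equivalently, up to a constant,

$$f_i(x)=\|T_ix\|^2+b_i(x),$$

where $b_i\in X^*$ and $T_i$ is a bounded injective operator from $X$ into a Hilbert space. Each $S_\xi$ then has at most one point.

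The next lemma is standard. We prove it because of the changes described in Remark 1.

**Lemma 1** *Let $F$ be admissible.*

(i) $S_W=\bigcup_{\xi\in\Delta}S_\xi$.

(ii) $S_\xi=\{x\in K:\sup\xi F(y,x)\le0\text{ for all }y\in K\}$, *and this set is convex.*

(iii) *If $x_n\in S_{\xi_n}$, $x_n\rightharpoonup x$ and $\xi_n\to\xi$, then $x\in S_\xi$.*

(iv) *If $K$ is weakly compact, every $S_\xi$ is nonempty.*

*Proof* (i) For $x\in S_W$, separate the convex set $F(x,K)+C$ from $-\operatorname{int}C$. The other inclusion is immediate.

(ii) One inclusion is $(F_1)$. Let $x$ belong to the right side, and put $x_t=x+t(y-x)$ for $0<t\le1$. Since $(1-t)F(x_t,x)+tF(x_t,y)\subseteq C$, we have $\inf\xi F(x_t,y)\ge0$. Now $(F_3)$ gives $x\in S_\xi$. Convexity follows from $(F_2)$.

(iii) For $z\in F(y,x)$, take $z_n\in F(y,x_n)-C$ tending to $z$. By (ii), $\langle\xi_n,z_n\rangle\le0$, so $\langle\xi,z\rangle\le0$.

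(iv) The sets $M(y)=\{x\in K:\sup\xi F(y,x)\le0\}$ are closed and convex, hence weakly compact. If $x=\sum t_iy_i$ is a convex combination, then $\sum t_iF(x,y_i)\subseteq C$. Thus $\inf\xi F(x,y_i)\ge0$ for some $i$, and $x\in M(y_i)$. By the KKM lemma (Fan 1984), the sets $M(y)$ have a common point. □

**Definition 3** Let $K_n^{**}$ be the weak\* closure of $K\cap nB$ in $X^{**}$, and put

$$K^{**}=\bigcup_nK_n^{**},\qquad r(K)=\dim\big((X+\operatorname{span}K^{**})/X\big).$$

We call $K$ *narrow* if there is a continuous linear map $\Phi:X\to\mathbb R^d$ such that $\{x\in K:|\Phi x|\le t\}$ is bounded for every $t$. Otherwise $K$ is *wide*.

These notions are invariant under translation. We have $r(K)=0$ exactly when all the sets $K\cap nB$ are weakly compact, and then $K^{**}=K$. If $K$ has interior points, then $r(K)=\dim X^{**}/X$. An infinite-dimensional $X$ is itself wide.

If $\operatorname{int}(\operatorname{barr}K)\ne\varnothing$, the support function of $K$ is bounded above on some ball, say with center $\phi$ and radius $\delta$. Then $\phi(x)+\delta\|x\|$ is bounded above on $K$, so $K$ is narrow. For conditions of this kind, see Adly et al. (2004) and Marinacci and Montrucchio (2012).

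A subset of $\Delta$ is *analytic* if it is a continuous image of a Polish space. We use the following classical facts; see Kechris (1995) for (i)–(iii) and Megginson (1998) for (iv).

**Lemma 2** (i) *Every nonempty analytic set is a continuous image of $\mathbb N^{\mathbb N}$.*

(ii) (Lusin–Souslin) *An injective continuous image of a Polish space in $\Delta$ is Borel.*

(iii) (Dynkin) *A family of subsets of $\Delta$ that contains the open sets and is closed under complements and countable disjoint unions contains all Borel sets.*

(iv) (Helly) *If $\zeta\in X^{***}$ and $E\subseteq X^{**}$ is finite-dimensional, some $\psi\in X^*$ with $\|\psi\|\le2\|\zeta\|$ agrees with $\zeta$ on $E$.*

## Construction of problems with prescribed solution sets

Throughout this section, $K$ is wide or $r(K)>0$. In either case $K$ lies in no finite-dimensional subspace. Put $J=\varnothing$ if $r(K)=0$, $J=\{1\}$ if $0<r(K)<\infty$, and $J=\mathbb N=\{1,2,\dots\}$ if $r(K)=\infty$.

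We first find coordinates adapted to $K$. The rows $(x_{j,n})_n$ below are in the spirit of the sequences of James (1964) and of Davis and Johnson (1973), but we do not need them to be basic.

**Lemma 3** *After a translation of $K$, we have $0\in K$, and there is a biorthogonal system of pairs $(p,p^*)\in X\times X^*$ whose vectors are*

- *$u_n$ $(n\in\mathbb N)$, with $\pm u_n\in K\cap B$;*
- *$x_{j,n}\in K\cap B$ $(j\in J,\ n\in\mathbb N)$;*
- *if $K$ is wide, $v_n\in K$ $(n\in\mathbb N)$, with $\|v_n^*\|\le4^{-n}$.*

*There are also functionals $\sigma_j\in X^*$ $(j\in J)$ and $\tau_k\in X^*$ $(k\in\mathbb N)$ such that:*

(a) *$\sigma_j$ equals $1$ on every $x_{j,n}$ and $0$ on the other vectors of the system, and each $\tau_k$ vanishes on all its vectors;*

(b) *on $Z=\bigcap_n\ker u_n^*\cap\bigcap_k\ker\tau_k$ we have $\sigma_j=\sum_nx_{j,n}^*$ pointwise, and the functionals $x_{j,n}^*$ and $v_n^*$ together separate the points of $Z$.*

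*Proof* **Step 1: the origin.** Let $(k_n)$ be dense in $K$. Choose $\alpha_n>0$ with $\sum\alpha_n=1$ and $\sum\alpha_n\|k_n\|<\infty$, and translate so that the point $\sum\alpha_nk_n\in K$ is $0$. Then $-\alpha_nk_n/(1-\alpha_n)\in K$. Hence the linear space

$$V=\{v:\pm tv\in K\text{ for some }t>0\}$$

contains every $k_n$, and so it is infinite-dimensional.

Let $\Phi:X\to\mathbb R^d$ be continuous and linear, and extend it canonically to $X^{**}$. Then $\Phi(K^{**})\subseteq\overline{\Phi(K)}\subseteq\Phi(V)$. We denote by $R:\Phi(V)\to V$ a linear right inverse of $\Phi$. It maps a neighborhood of $0$ into $K\cap B$.

**Step 2: directions in the bidual.** There are $z_j'\in K_1^{**}$ and $\zeta_j\in X^{***}$ $(j\in J)$ such that each $\zeta_j$ vanishes on $X$, and $\zeta_i(z_j')\ne0$ exactly when $i=j$.

Since $K_n^{**}\subseteq nK_1^{**}$, this is clear for $J=\{1\}$. For $J=\mathbb N$, take $y_1,y_2,\ldots\in K_1^{**}$ linearly independent modulo $X$, and let $y_0=\sum_{n\ge1}2^{-n-1}y_n$. Inductively choose $h_j\in\operatorname{span}\{y_n:n\ge1\}$ annihilated by $\zeta_1,\dots,\zeta_{j-1}$ and lying outside the closed subspace $X+\operatorname{span}\{y_0,h_1,\dots,h_{j-1}\}$. Choose $\zeta_j$ vanishing on this subspace but not at $h_j$. For small $t_j>0$, the point $z_j'=y_0+t_jh_j$ belongs to $K_1^{**}$ and has the required properties.

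**Step 3: the recursion.** Fix a dense sequence $(d_n)$ in $X$ and a sequence $(\phi_n)$ in $X^*$ that separates points. At each stage we have a finite biorthogonal system with set of vectors $\mathcal P$, finitely many functionals $\tau$, and finitely many *opened* rows $j$. An opened row carries $\sigma_j$ and a point $z_j\in\frac12K_1^{**}$ congruent modulo $X$ to a positive multiple of $z_j'$. We maintain (a) and

$$z_i(\sigma_j)=\delta_{ij},\qquad z_i(p^*)=z_i(\tau)=0.\tag{2}$$

Let $\Phi$ list all the functionals $p^*,\sigma_j,\tau$ chosen so far, and let $E$ be the span of $\mathcal P$ and the $z_j$. Note that $E\cap X=\operatorname{span}\mathcal P$. For $\phi\in X^*$, put

$$\phi'=\phi-\sum_jz_j(\phi)\sigma_j,\qquad\Pi\phi=\phi'-\sum_{p\in\mathcal P}\phi'(p)p^*.$$

The operator $\Pi$ is bounded, $\Pi\phi$ vanishes on $E$, and $\Pi\phi=\phi$ on $\ker\Phi$. We use four operations, updating $\Phi,R,E,\Pi$ after every choice.

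*Opening row $j$.* For small $t>0$, the point $z_j=t(z_j'-R\Phi z_j')$ belongs to $\frac12K_1^{**}$. It satisfies $\Phi z_j=0$ and $z_j\notin E$. Choose $\sigma_j\in X^*$ vanishing on $E$ with $z_j(\sigma_j)=1$.

*Adding the $n$th vector to row $j$.* Choose $y\in K\cap B$ with $\Phi y$ so close to $\Phi(2z_j)$ that $R\Phi(2z_j-y)\in K\cap B$. Then

$$x_{j,n}=\tfrac12\big(y+R\Phi(2z_j-y)\big)\in K\cap B,\qquad\Phi x_{j,n}=\Phi z_j.$$

This vector is nonzero and is annihilated by all earlier $p^*$, so it is not in $E$. Choose $x_{j,n}^*$ vanishing on $E$ and equal to $1$ at $x_{j,n}$.

Next, Lemma 2(iv) gives $\psi_{j,n}\in X^*$ that agrees with $\zeta_j/\zeta_j(z_j)$ on the enlarged $E$ and on $d_1,\dots,d_n$, with a norm bound depending only on $j$. The functional

$$\sigma_j-\sum_{i\le n}x_{j,i}^*-\psi_{j,n}\tag{3}$$

vanishes on the enlarged $E$. Add it to the $\tau$'s.

*Adding $u_n$ or $v_n$.* Given a nonzero $p\in X$ with $\Phi p=0$, choose $\phi$ with $\phi(p)=1$ and $\|\phi\|=1/\|p\|$, and put $p^*=\Pi\phi$. For $u_n$, take a small nonzero $p\in V\cap\ker\Phi$. If $K$ is wide, there is an unbounded sequence $(y_i)$ in $K$ with $(\Phi y_i)$ bounded. For a fixed small $t>0$, the points $t(y_i-R\Phi y_i)$ form an unbounded subset of $K\cap\ker\Phi$. Take for $v_n$ one of norm at least $4^n\|\Pi\|$.

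*Treating $\phi_n$.* Add $\Pi\phi_n$ to the $\tau$'s.

Each operation preserves biorthogonality, (a) and (2). In round $n$, we open row $n$ if $n\in J$, extend every opened row by one vector, add $u_n$, add $v_n$ if $K$ is wide, and treat $\phi_n$.

For fixed $j$, the functionals $\psi_{j,n}$ are uniformly bounded and vanish on $d_1,\dots,d_n$, so they tend to $0$ pointwise on $X$. Since (3) vanishes on $Z$, the first part of (b) follows. If all $x_{j,n}^*$ and $v_n^*$ vanish at $z\in Z$, then so do all $\sigma_j$. The last operation then gives $\phi_n(z)=0$ for every $n$, so $z=0$. □

Put $X_0=\bigcap_n\ker u_n^*$. Below, "small coefficients" means positive summable coefficients for which the series in question converge absolutely and uniformly on bounded sets. The terms will be weakly continuous, so the sums are weakly sequentially continuous.

**Lemma 4** *Let $g_1,g_2,\ldots$ be continuous real functions on $\Delta$. There exist weakly sequentially continuous convex quadratic functions $q_1,\dots,q_m$ on $X$, functionals $\lambda_k\in X^*$ vanishing on $X_0$, and a continuous map $w:\Delta\to\frac12(K\cap B)\cap\overline{\operatorname{span}}\{u_n\}$ such that*

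$$\operatorname*{argmin}_X\xi q=w(\xi)+X_0,\qquad\lambda_k(w(\xi))=g_k(\xi)\qquad(\xi\in\Delta,\ k\in\mathbb N).$$

*The quadratic part of each $q_i$ vanishes only on $X_0$.*

*Proof* Let $(c_n)$ enumerate the rational points of $\operatorname{int}C$. Put

$$\beta_n=2^{-n-2}\min_ic_{n,i},\qquad\omega_n(\xi)=\beta_n/\langle\xi,c_n\rangle,$$

so that $\|\omega_n\|_\infty\le2^{-n-2}$. The span $\mathcal R$ of the $\omega_n$ is uniformly dense in the continuous functions on $\Delta$. Indeed, by continuity, a signed measure that annihilates $\mathcal R$ annihilates

$$1/\langle\xi,e-ty\rangle=\sum_{k\ge0}t^k\langle\xi,y\rangle^k$$

for every $y\in\mathbb R^m$ and all small $|t|$. It therefore annihilates all polynomials, and is zero.

Relabel the vectors $u$ as two families, $u_n$ $(n\ge1)$ and $u_{k,j}$ $(k\ge1,\ j\ge0)$. For $j\ge1$, put $\eta_{k,j}=2^{-j}/\|u_{k,j}^*\|$. By density we can write

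$$g_k=\sum_{j\ge0}\eta_{k,j}\omega_{k,j},\qquad\omega_{k,j}\in\mathcal R,\qquad\|\omega_{k,j}\|_\infty\le2^{-k-j-3}.$$

Here the terms with $j\ge1$ are differences of rapidly converging approximations to $g_k$, and $\eta_{k,0}$ is then chosen large enough. Define

$$w(\xi)=\sum_n\omega_n(\xi)u_n+\sum_{k,j}\omega_{k,j}(\xi)u_{k,j},\qquad\lambda_k=\sum_j\eta_{k,j}u_{k,j}^*.$$

The uniform norms of the coefficients of $w$ sum to at most $1/2$, and the series for $\lambda_k$ converges in norm. Thus $w$ and $\lambda_k$ have the stated properties.

Write $\omega_{k,j}$ as a finite sum $\sum_n\alpha_{k,j,n}\omega_n$, and let $\mu_{k,j}=u_{k,j}^*-\sum_n\alpha_{k,j,n}u_n^*$. With small coefficients, put

$$q_i(x)=\sum_n\varepsilon_n\big(c_{n,i}u_n^*(x)^2-2\beta_nu_n^*(x)\big)+\sum_{k,j}\varepsilon_{k,j}\mu_{k,j}(x)^2.$$

Its quadratic part vanishes exactly on $X_0$. Moreover,

$$\xi q(x)-\xi q(w(\xi))=\sum_n\varepsilon_n\langle\xi,c_n\rangle\big(u_n^*(x)-\omega_n(\xi)\big)^2+\sum_{k,j}\varepsilon_{k,j}\mu_{k,j}(x)^2,$$

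which is nonnegative and vanishes exactly on $w(\xi)+X_0$. □

A *system* is a countable list of conditions on $z\in Z$, each of the form

$$\ell_k(z)=g_k(\xi)\qquad\text{or}\qquad\ell_k(z)\le g_k(\xi).$$

Here $g_k$ is continuous, and $\ell_k$ is a finite linear combination of the functionals $x_{j,n}^*,v_n^*,\sigma_j$. Let $P_\xi\subseteq Z$ be its solution set. Whenever we specify a system, it is understood to include equations setting all unmentioned coordinates $x_{j,n}^*,v_n^*$ to zero.

**Proposition 1** *Suppose that a system satisfies the following for every $\xi\in\Delta$.*

(i) $P_\xi\subseteq\frac12K$.

(ii) *There are points $z^N\in Z\cap\frac12K$ that violate each condition by at most $2$, and that satisfy any given condition for all large $N$.*

*Then there are a weakly sequentially continuous $f:X\to\mathbb R^m$ with convex components and a continuous $w:\Delta\to B$ such that $F_f$ has*

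$$S_\xi=w(\xi)+P_\xi\qquad(\xi\in\Delta).$$

*If all the conditions are equations and the homogeneous system has only the solution $0$, then $F_f$ is quadratic.*

*Proof* Apply Lemma 4 to the $g_k$. Let $\theta_k(t)=|t|$ for an equation and $\theta_k(t)=\max\{t,0\}$ for an inequality. With small coefficients, put

$$h(x)=\sum_k\varepsilon_k'\tau_k(x)^2+\sum_k\varepsilon_k''\,\theta_k\big(\ell_k(x)-\lambda_k(x)\big)^2,\qquad f_i=q_i+h.$$

If $x=w(\xi)+z$ with $z\in X_0$, then $\tau_k(x)=\tau_k(z)$ and $\ell_k(x)-\lambda_k(x)=\ell_k(z)-g_k(\xi)$. Hence $\xi f\ge\xi q(w(\xi))$ on $X$, with equality exactly on $w(\xi)+P_\xi$. This set is contained in $K$ by (i).

The points $w(\xi)+z^N$ belong to $K$, and $h(w(\xi)+z^N)\to0$ by (ii) and dominated convergence. So the lower bound is the infimum of $\xi f$ on $K$, even when $P_\xi$ is empty. This gives the formula for $S_\xi$.

If all the conditions are equations, each $f_i$ is a quadratic function. Its quadratic part vanishes only at points of $Z$ that solve the homogeneous system. □

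When $P_\xi\ne\varnothing$, condition (ii) follows from (i) by taking a constant sequence.

## Characterization of the sets of solvable weights

We begin with the restrictions that every quadratic problem obeys. The set $K$ is again arbitrary.

**Proposition 2** *If $F$ is quadratic, then $A(F)$ is Borel. If also $r(K)<\infty$, there are compact sets $D_n\subseteq\Delta$, an $F_\sigma$ set $E\subseteq\Delta$ and a constant $L$ such that:*

(i) $A(F)=(\bigcup_nD_n)\setminus E$, *with $E=\varnothing$ if $r(K)=0$;*

(ii) *if $S_\xi$ meets $nB$, then $\xi\in D_n$;*

(iii) *if $\xi\in D_n$ and all $\xi_i>0$, then $S_\xi\subseteq LnB$.*

*Proof* The set $\{(\xi,x):x\in S_\xi\}$ is closed in $\Delta\times X$ and projects injectively onto $A(F)$. So $A(F)$ is Borel by Lemma 2(ii).

Let $r(K)<\infty$. Extend $f_i$ to the weak\* lower semicontinuous function $f_i(z)=\|T_i^{**}z\|^2+z(b_i)$ on $X^{**}$. The operator $T=(T_1,\dots,T_m,b_1,\dots,b_m)$ takes values in a Hilbert space. For $z\in K^{**}$, the point $T^{**}z$ lies in the weak closure of $T(K)$, which equals its norm closure. Since $f(z)$ is a continuous function of $T^{**}z$,

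$$\inf_{K^{**}}\xi f=\inf_K\xi f.\tag{4}$$

The sets

$$G_n=\{(\xi,z)\in\Delta\times K_n^{**}:\xi f(z)\le\xi f(y)\text{ for all }y\in K\}$$

are compact when $X^{**}$ has its weak\* topology. Let $D_n$ be the projection of $G_n$ to $\Delta$, and let $G=\bigcup_nG_n$. Then (ii) holds.

The space $W=X+\operatorname{span}K^{**}$ is norm separable. For nonempty $I\subseteq\{1,\dots,m\}$, let $\Delta_I$ be the set of weights with support $I$, and let

$$W_I=\{h\in W:T_i^{**}h=0\text{ for }i\in I\}.$$

Injectivity of the $T_i$ gives $W_I\cap X=\{0\}$. Thus $W_I$ is finite-dimensional, $X\oplus W_I$ is closed, and its projection onto $X$ is bounded. It follows that

$$\Gamma_I=\Big\{(\xi,x+h):\xi\in\Delta,\ x\in K,\ h\in W_I,\ \sum_i\xi_ih(b_i)=0\Big\}$$

is norm closed in $\Delta\times W$. We claim that, for $(\xi,z)\in G$ with $\xi\in\Delta_I$,

$$\xi\in A(F)\iff(\xi,z)\in\Gamma_I.\tag{5}$$

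If $x\in S_\xi$, then by (4) both $x$ and $z$ minimize $\xi f$ on the convex set $K^{**}$. So $\xi f$ is constant on $[x,z]$. With $h=z-x$, the coefficient of $t^2$ in $\xi f(x+th)$ gives $h\in W_I$, and the coefficient of $t$ then gives $\sum_i\xi_ih(b_i)=0$. Conversely, if $z=x+h$ as in the definition of $\Gamma_I$, then $\xi f(x)=\xi f(z)$, so $x\in S_\xi$. This proves (5). It also proves (iii), with $L$ the norm of the projection for $I=\{1,\dots,m\}$.

By separability, $(\Delta\times W)\setminus\Gamma_I$ is a countable union of products of closed balls. Each such product meets $G_n$ in a compact set, because closed balls of $X^{**}$ are weak\* closed. Hence the projection $E_I$ of $G\setminus\Gamma_I$ to $\Delta$ is $F_\sigma$. By (5), the $F_\sigma$ set $E=\bigcup_I(E_I\cap\Delta_I)$ satisfies (i). If $r(K)=0$, then $\Gamma_I=\Delta\times K\supseteq G$, so $E=\varnothing$. □

**Theorem 1** *Let $K$ be a nonempty closed convex subset of a separable Banach space, and let $C=\mathbb R^m_+$ with $m\ge2$. As $F$ ranges over the problems on $K$ for which $S_W$ is nonempty and bounded, $A(F)$ ranges over exactly the following subsets of $\Delta$.*

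| | Constraint set | Quadratic $F$ | Admissible $F$ |
|---|---|---|---|
| (a) | $r(K)=0$, $K$ narrow | $\Delta$ only | $\Delta$ only |
| (b) | $r(K)=0$, $K$ wide | nonempty closed sets | nonempty closed sets |
| (c) | $0<r(K)<\infty$ | nonempty $G_\delta$ sets | nonempty analytic sets |
| (d) | $r(K)=\infty$ | nonempty Borel sets | nonempty analytic sets |

*Every listed set is realized by some $F_f$ of the indicated class, with $f$ convex and weakly sequentially continuous.*

*Proof* **Necessity.** By Lemma 1(i), $A(F)=\{\xi:S_\xi\ne\varnothing\}$, and this set is nonempty. By Lemma 1(iii), it is the projection of a closed subset of $\Delta\times X$, so it is analytic. If $r(K)=0$, every sequence in $S_W$ has a weakly convergent subsequence, so $A(F)$ is closed.

If $F$ is quadratic, Proposition 2 shows that $A(F)$ is Borel. If also $r(K)<\infty$ and $S_W\subseteq nB$, it gives $A(F)=D_n\setminus E$, which is $G_\delta$.

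In case (a) we adapt the connectedness argument behind (1). Take $\Phi$ as in Definition 3, and $t$ with $|\Phi|\le t$ on $S_W$. The set $K'=\{x\in K:|\Phi x|\le t+1\}$ is weakly compact. So the scalarized problems restricted to $K'$ have nonempty convex solution sets $S_\xi'\supseteq S_\xi$.

Suppose that $x\in S_\xi'$ and $|\Phi x|<t+1$. For $y\in K$ and small $s>0$, we have $x+s(y-x)\in K'$ and $sF(x,y)\subseteq F(x,x+s(y-x))+C$. Thus $x\in S_\xi$. It follows that $|\Phi|$ takes no value in $(t,t+1)$ on the convex set $S_\xi'$, and that $S_\xi=\varnothing$ exactly when $S_\xi'$ contains a point with $|\Phi x|=t+1$. By Lemma 1(iii), such weights form a closed set. Hence $A(F)$ is open as well as closed, and equals $\Delta$.

**Realization in case (a).** Take $f_i(x)=\sum_n2^{-n}\phi_n(x-x_0)^2$ for all $i$, where $x_0\in K$ and $(\phi_n)$ is a bounded sequence in $X^*$ separating points. This gives $S_\xi=\{x_0\}$ for all $\xi$, on any $K$.

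In the remaining cases we apply Proposition 1. Given a nonempty target set $A$, we need a system with $P_\xi\subseteq\frac12(K\cap B)$ that is solvable exactly for $\xi\in A$, together with the points $z^N$.

**Closed sets when $K$ is wide.** Let $d_A=\min\{1,\operatorname{dist}(\cdot,A)\}$, and take the equations

$$v_n^*(z)=2^{-n-2}d_A(\xi)\qquad(n\in\mathbb N).$$

For $\xi\in A$, this is the homogeneous system and $P_\xi=\{0\}$. For $\xi\notin A$ there is no solution, since $|v_n^*(z)|\le4^{-n}\|z\|$. Take $z^N=d_A(\xi)\sum_{n\le N}2^{-n-2}v_n$.

**$G_\delta$ sets when $r(K)>0$, and Borel sets when $r(K)=\infty$.** A *scheme* is a tree $\mathcal T$ of finite sequences of positive integers, with root $\varnothing$ and no infinite branch, together with functions $a_s:\Delta\to[0,1]$ $(s\in\mathcal T)$. Each node $s$ must be of one of two kinds:

- a *leaf*, which has no successors and for which $a_s$ is continuous;
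- an *inner node*, for which all successors $sn$ $(n\in\mathbb N)$ belong to $\mathcal T$ and $a_s+\sum_na_{sn}=1$.

Call $a_\varnothing$ the *output*. Every continuous function into $[0,1]$ is an output. If $a_n$ are outputs with $\sum a_n\le1$, attaching their schemes to a new root shows that $1-\sum a_n$ is an output. Repeating this, with zero functions as the other summands, shows that $\sum a_n$ is an output. The indicator of an open set is the sum of a series of nonnegative continuous functions. By Lemma 2(iii), the indicator of every Borel set is therefore an output.

We choose a scheme whose output vanishes exactly on $A$, whose root is inner, and in which the nodes $(N)$ with $N\ge2$ are leaves. If $A=\bigcap_kO_k$ with $O_k$ open, write $\sum_k2^{-k}1_{O_k}$ as a series of nonnegative continuous functions, and attach these to the root as leaves. This scheme has one inner node. If $A$ is Borel, attach a scheme for $1_A$ at the node $(1)$, and zero leaves at the other successors of the root.

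In both cases there is an injection $s\mapsto j(s)$ from the inner nodes into $J$. Put

$$y_{sn}=2^{-j(s)-2}x_{j(s),n},\qquad y_{sn}^*=2^{j(s)+2}x_{j(s),n}^*,\qquad y_\varnothing^*=0,$$

and take the equations

$$y_s^*(z)=a_s(\xi)\quad(s\text{ a leaf}),\qquad y_s^*(z)+2^{j(s)+2}\sigma_{j(s)}(z)=1\quad(s\text{ inner}).\tag{6}$$

By Lemma 3(b), the second equation says that $y_s^*(z)+\sum_ny_{sn}^*(z)=1$. Induction over the well-founded tree shows that a solution satisfies $y_s^*(z)=a_s(\xi)$ at every node. At the root this forces $\xi\in A$. The same induction and Lemma 3(b) show that the homogeneous system has only the solution $0$.

Now put

$$z(\xi)=\sum_{s\ne\varnothing}a_s(\xi)y_s,\qquad z^N=z(\xi)+a_\varnothing(\xi)y_{(N)}\quad(N\ge2).$$

In both vectors, the coefficients in row $j$ are nonnegative and sum to at most $2^{-j-2}$. So both lie in $Z\cap\frac14(K\cap B)$. If $\xi\in A$, then $z(\xi)$ is the unique solution of (6). For every $\xi$, the point $z^N$ satisfies all the equations except possibly that of the leaf $(N)$, which it violates by at most $1$. Proposition 1 gives the required quadratic problem.

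**Analytic sets when $r(K)>0$.** Write $A=\gamma(\mathbb N^{\mathbb N})$ with $\gamma$ continuous. For a finite sequence $s$ of length $|s|$, let $[s]$ be the set of its infinite extensions, and put

$$g_s(\xi)=\max\{0,\,1-|s|\operatorname{dist}(\xi,\gamma([s]))\}.$$

Relabel the first row as $(x_s)$, indexed by all finite sequences, and let $p_s=2^{|s|+2}x_s^*$. Take the conditions

$$p_\varnothing(z)=1,\qquad0\le p_s(z)\le g_s(\xi),\qquad\sum_{n\le k}p_{sn}(z)\le p_s(z),\qquad\sigma_1(z)=\tfrac12,$$

for all $s$ and $k$. If $\xi=\gamma(\alpha)$, then $\sum_{k\ge0}2^{-k-2}x_{\alpha|k}$ is a solution.

Conversely, let $z$ be a solution. By Lemma 3(b), $z=\sum_sx_s^*(z)x_s\in\frac12(K\cap B)$. The numbers $L_k=\sum_{|s|=k}p_s(z)$ are nonincreasing, with $L_0=1$, and

$$\sum_{k\ge0}2^{-k-2}L_k=\sigma_1(z)=\tfrac12.$$

Thus all $L_k$ equal $1$, and so $p_s(z)=\sum_np_{sn}(z)$ for every $s$. Hence there is $\alpha\in\mathbb N^{\mathbb N}$ with $p_{\alpha|k}(z)>0$ for all $k$. Then $\operatorname{dist}(\xi,\gamma([\alpha|k]))<1/k$ for all $k\ge1$, and continuity gives $\xi=\gamma(\alpha)\in A$.

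Finally, take $z^N=\frac14(x_\varnothing+x_{(N)})$. It violates only the upper bound for $p_{(N)}$ and the inequalities $\sum_{n\le k}p_{(n)}\le p_\varnothing$ with $k\ge N$, each by at most $2$. So Proposition 1 applies. □

**Remark 2** The examples are single-valued and weakly sequentially continuous, and they satisfy $F(x,y)+F(y,x)=\{0\}$. They therefore meet all the hypotheses on $F$ in Preechasilp and Wangkeeree (2016, Theorem 3) as stated there. The constraint sets allowed in that theorem fall under case (a).

**Example 1** Let $m=2$ and identify $\Delta$ with $[0,1]$. On $K=\ell^2$, there are two strictly convex quadratic objectives with a bounded weakly efficient set whose solvable weights form the Cantor set. On the unit ball of $c_0$ or $\ell^1$, whose barrier cone is the whole dual space, two such objectives can produce any nonempty Borel set. On the unit ball of James's space, where $r(K)=1$, they produce exactly the nonempty $G_\delta$ sets.

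We turn to the reverse implication in (1). Let $U(F)$ be the set of weights $\xi$ such that $\bigcup_{\eta\in O}S_\eta$ is unbounded for every neighborhood $O$ of $\xi$. It is closed, and for admissible $F$ it is empty exactly when $S_W$ is bounded.

Choose continuous functions $\chi_n:[0,1]\to[0,1]$ equal to $1$ on $[2^{-n},2^{-n+1}]$ and to $0$ outside $(2^{-n-1},2^{-n+2})$. For a closed set $D\subseteq\Delta$, put $\chi_n^D=\chi_n\circ d_D$, where $d_\varnothing=1$. These functions vanish on $D$. Near a point outside $D$ only finitely many of them are nonzero, and at such a point at least one equals $1$.

**Theorem 2** *In the setting of Theorem 1, let $K$ be wide, and consider the problems for which every $S_\xi$ is nonempty and bounded.*

(i) *For admissible $F$, the possible sets $U(F)$ are all closed subsets of $\Delta$.*

(ii) *For quadratic $F$, they are exactly the closed nowhere dense sets if $r(K)<\infty$, and all closed sets if $r(K)=\infty$.*

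*Proof* Let $F$ be quadratic and $r(K)<\infty$. The sets $D_n$ of Proposition 2 cover $\Delta$, so their interiors have a dense union by Baire's theorem. By Proposition 2(iii), no weight in this union with all coordinates positive belongs to $U(F)$. So $U(F)$ is nowhere dense.

The empty set is realized by the example with $S_\xi=\{x_0\}$. Let $D$ be nonempty and closed. Each of the following systems is solvable for every $\xi$, with all solutions in $\frac14K$, so Proposition 1 applies.

If $D$ is nowhere dense, take the equations $v_n^*(z)=2^{-n-2}\chi_n^D(\xi)$. The unique solution $\sum_n2^{-n-2}\chi_n^D(\xi)v_n$ is a finite sum, and is locally bounded outside $D$. Every point of $D$ is a limit of points $\eta_k\notin D$, and $\chi_{n_k}^D(\eta_k)=1$ for some $n_k\to\infty$. The solution at $\eta_k$ has norm at least $2^{n_k-2}$. Hence $U(F)=D$.

For general $D$, choose distinct weights $\eta_k$ whose set of cluster points is $D$. This is possible because $\Delta$ has no isolated points. For (i), take

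$$0\le v_k^*(z)\le2^{-k-2}\max\{0,1-n|\xi-\eta_k|\}\qquad(k,n\in\mathbb N).$$

Then $P_{\eta_k}=[0,2^{-k-2}v_k]$, and $P_\xi=\{0\}$ for all other weights. Since $\|v_k\|\ge4^k$, we get $U(F)=D$.

If $r(K)=\infty$, write $1_{\Delta\setminus\{\eta_k\}}=\sum_na_{k,n}$ with $a_{k,n}\ge0$ continuous, and take the equations

$$x_{k,n}^*(z)=2^{-k-2}a_{k,n}(\xi),\qquad v_k^*(z)+\sigma_k(z)=2^{-k-2}.$$

By Lemma 3(b) the solution is unique. It is the vector $\sum_{k,n}2^{-k-2}a_{k,n}(\xi)x_{k,n}\in B$, with the additional term $2^{-k-2}v_k$ when $\xi=\eta_k$. Again $U(F)=D$, and $F$ is quadratic. □

## Stability analysis

For reflexive $X$ and $\operatorname{int}(\operatorname{barr}K)\ne\varnothing$, Preechasilp and Wangkeeree (2016, Theorem 5) assert that a nonempty bounded solution set persists under small perturbations. The parameters with such a solution set then form an open set. On wide sets this fails even when $K$ is fixed and the perturbation is linear in the parameter. For a quadratic $F_f$, consider

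$$F(x,y,\mu)=\{\langle\mu,f(y)-f(x)\rangle e\},\qquad\mu\in\Delta.\tag{7}$$

Each of these problems is admissible.

**Theorem 3** *In the setting of Theorem 1, let $K$ be wide. As $F_f$ ranges over the quadratic problems, the set of parameters for which (7) has a nonempty bounded weak solution set ranges over exactly*

(i) *the $F_\sigma$ sets, if $r(K)=0$;*

(ii) *the intersections of an $F_\sigma$ set and a $G_\delta$ set, if $0<r(K)<\infty$;*

(iii) *the Borel sets, if $r(K)=\infty$.*

*Every listed set is realized with $f$ weakly sequentially continuous.*

*Proof* The weak solution set of (7) is the set $S_\mu$ of $F_f$, so the parameter set in question is $A(F_f)$. Necessity follows from Proposition 2. System (6) proves (iii), since its construction also works for the empty set.

Let $H=\bigcup_kH_k$, with $H_k$ closed and increasing. Enumerate the doubly indexed family $(\chi_n^{H_k})_{k,n}$ as $g_1,g_2,\ldots$. At a point of $H$, only finitely many of these functions are nonzero. At any other point, infinitely many equal $1$. Since $\|v_n^*\|\le4^{-n}$, the equations

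$$v_n^*(z)=2^{-n-2}g_n(\xi)\qquad(n\in\mathbb N)\tag{8}$$

are solvable exactly for $\xi\in H$, and the solution is then unique. It lies in $\frac14K$, as do the points $z^N=\sum_{n\le N}2^{-n-2}g_n(\xi)v_n$. Proposition 1 gives (i).

For (ii), let $A$ be $G_\delta$, and impose (6) and (8) together. They concern disjoint families of coordinates. The combined system is solvable exactly on $A\cap H$, and its homogeneous version has only the solution $0$. Its solutions and the points $z^N$ are obtained by adding those of the two systems, so they lie in $\frac12K$. Proposition 1 applies again. □

**Example 2** On every infinite-dimensional separable Banach space, there are continuous strictly convex quadratic functions $f_1,f_2$ such that $(1-t)f_1+tf_2$, for $0\le t\le1$, attains its minimum exactly when $t$ is rational. A pair with attainment exactly at the irrational $t$ exists if and only if the space is not reflexive, because the irrationals form a $G_\delta$ set that is not $F_\sigma$.

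## Conclusions

For every closed convex set in a separable Banach space, and finitely many criteria ordered componentwise, we have determined the sets of solvable weights compatible with a nonempty bounded weak solution set. In a reflexive space, closedness is the only part of the connectedness argument that survives on wide sets. Without weak compactness of the bounded parts of $K$, every nonempty analytic set occurs, while strictly convex quadratic objectives give the nonempty $G_\delta$ sets or Borel sets according as $r(K)$ is finite or infinite. The results on the reverse implication and on stability are restricted to wide sets. We have not treated nonseparable spaces or general ordering cones.
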